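\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SL}{\mathrm{SL}}
\numberwithin{equation}{section}

\title{Stable low-rank matrix recovery at the injectivity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $4nr$ linear measurements are needed to tell apart all complex
$n\times n$ matrices of rank $r\ll n$, even with exact data and unlimited
computation. Algebraic methods meet this count but come with no guarantee
against noise. Nuclear-norm minimization tolerates noise, but its guarantees
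call for more measurements, chosen at random.

We show that for each fixed rank, stable and efficient recovery is possible
arbitrarily close to the threshold, with no randomness. For every
$\epsilon>0$ we construct $(4+\epsilon)nr$ measurements which determine every
matrix of rank at most $r$ and amplify errors by a factor $n^{o(1)}$. We also
give a polynomial-time recovery algorithm. Its error is at most a polynomial
multiple of the noise, whatever the matrix and the noise. Under Gaussian noise
its error is within a factor $n^{o(1)}\kappa$ of the minimax error, where
$\kappa$ is the condition number of the matrix. The measurements come from
multiplying modular forms, and their stability comes from Selberg's spectral gap.
\end{abstract}

\section{Introduction}
Suppose that an unknown $n\times n$ matrix $M$ of rank at most $r$ is observed through
\begin{equation}\label{eq:model}
y=\cA(M)+z,\qquad [\cA(X)]_i=\langle A_i,X\rangle,\quad i=1,\dots,m,
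\end{equation}
where $z$ is noise. We want a single operator $\cA$ that serves for all such
$M$. How small can $m$ be? Sharpening the work of Recht, Fazel and Parrilo
\cite{RFP}, Cand\`es and Plan \cite{CP09,CP11} proved that $Cnr$ Gaussian
measurements suffice, for a large enough constant $C$, and that a convex program
then has order-optimal error.

If noise and computation are ignored, the answer is known exactly. The null
space of $\cA$ must contain no nonzero matrix of rank at most $2r$. A generic
operator has this property once
\begin{equation}\label{eq:threshold}
m\ge 4r(n-r),
\end{equation}
as Eldar, Needell and Plan showed \cite{ENP}. This many measurements are
necessary for complex matrices, and also for real matrices when $n-r$ is a power
of two \cite{Xu}. (A random operator can get by with about $2nr$ measurements if
it only has to recover one matrix fixed in advance \cite{FCRP}. That is a
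different problem.)

Nuclear-norm minimization with Gaussian measurements does not reach
\eqref{eq:threshold}: it needs about $6nr$ of them even for a single matrix
\cite{ALMT}. Forbes and Shpilka \cite{FS} gave an explicit operator with $4nr$
measurements and an efficient algebraic decoder; the construction is related to
the codes of Roth \cite{Roth}. Their result concerns exact data, and they left
stability to noise as an open question.

In this paper we obtain an explicit operator, an efficient algorithm and
stability together, with a number of measurements arbitrarily close to the
threshold. Table~\ref{tab} gives the comparison. We know of no earlier efficient
method which tolerates inverse-polynomial noise for all rank-$r$ matrices at
this count, even when $r=1$ and the operator is random.

Two limitations should be stated at the outset. The rank is fixed while $n$
grows, and our constants deteriorate quickly with $r$ and $1/\epsilon$. Also,
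the near-minimax bound for the efficient algorithm involves the condition number
of $M$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Operator & $m$ & Explicit & Efficient decoder & Noise bound\\
\hline
Gaussian \cite{CP09,CP11} & $Cnr$ & no & yes & yes\\
Generic \cite{ENP,Xu} & $4r(n-r)$ & no & none given & none given\\
Polynomial \cite{FS} & $4nr$ & yes & yes & none given\\
This paper ($r$ fixed) & $(4+\epsilon)nr$ & yes & yes & yes\\
\hline
\end{tabular}
\caption{Guarantees which hold for all matrices of rank at most $r$.}
\label{tab}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:results} states the results and explains the idea.
Section~\ref{sec:forms} proves the estimates on modular forms on which
everything rests. Section~\ref{sec:operator} builds the measurements, and
Section~\ref{sec:algorithm} analyzes the algorithm.

\subsection{Notation}
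Throughout, $r\ge1$ and $\epsilon>0$ are fixed, and $n$ is sufficiently large in
terms of them. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on
$r$ and $\epsilon$, and $a\asymp b$ if also $b\lesssim a$. The letter $\Lambda$
stands for a quantity obeying
\begin{equation}\label{eq:Lambda}
1\le \Lambda\le(\log n)^{C\log\log\log n}=n^{o(1)}.
\end{equation}
The $A_i$ are real, while $M$ may be real or complex. We write
$M=\sum_a\sigma_au_av_a^T$ with $\sigma_1\ge\sigma_2\ge\cdots\ge 0$ and
orthonormal families $(u_a)$, $(v_a)$. The condition number $\kappa$ is the
ratio of $\sigma_1$ to the smallest nonzero singular value.

Running times count operations on real numbers. Evaluating and integrating
explicit rapidly convergent series, eigendecomposition and convex programming
are treated as polynomial-time primitives. The degree of the polynomial may
depend on $r$ and $\epsilon$.

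\section{Recovery at the threshold}\label{sec:results}
We normalize the measurements so that
\begin{equation}\label{eq:normalization}
\sum_{i=1}^m\|A_i\|_F^2=n^2 .
\end{equation}
This is the expected energy of the Gaussian ensemble in \cite{CP09}. Our first
result gives the lower half of the restricted isometry property, up to the
factor $\Lambda$.

\begin{theorem}\label{teo:lower}
One can construct, deterministically and in polynomial time, an operator $\cA$
obeying \eqref{eq:normalization} with $m\le(4+\epsilon)nr$, such that
\[
\|X\|_F\le\Lambda\,\|\cA(X)\|_{\ell_2}
\]
for every $X\in\C^{n\times n}$ of rank at most $2r$.
\end{theorem}

It follows that the matrix of rank at most $r$ which fits the data best lies
within $2\Lambda\|z\|_{\ell_2}$ of $M$. We do not know how to find that matrix
efficiently, so we use a different estimator.

\subsection{Error bounds}
\begin{theorem}\label{teo:arbitrary}
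For the operator of Theorem~\ref{teo:lower}, there is a deterministic
polynomial-time algorithm which, given $y$, returns a matrix $\hat M$ with
\[
\|\hat M-M\|_F\le n^{r^2+3r+1}\,\|z\|_{\ell_2}
\]
for every $M$ of rank at most $r$ and every $z$.
\end{theorem}

Recovery from exact data is therefore exact. In general only $O(\log n)$ bits of
precision are lost, however widely the singular values of $M$ are spread. With
random noise the same algorithm can do much better.

\begin{theorem}\label{teo:gaussian}
Let $z$ have independent $N(0,\sigma^2)$ entries. With probability at least
$1-1/n$, the algorithm of Theorem~\ref{teo:arbitrary} obeys
\[
\|\hat M-M\|_F^2\le\Lambda\,\kappa^2\,nr\sigma^2
\]
for all nonzero $M$ of rank at most $r$ simultaneously.
\end{theorem}

The algorithm is not told $\sigma$ or $\kappa$, and the noise level is
unrestricted. For comparison, the minimax risk of any operator obeying
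\eqref{eq:normalization} is at least $nr\sigma^2$. To see this, restrict $M$ to
the $r$ rows on which the $A_i$ have the least total energy. This leaves a
regression with $nr$ unknowns whose Gram matrix has trace at most $nr$, so the
trace of its inverse is at least $nr$. Thus Theorem~\ref{teo:gaussian} matches
the minimax rate up to $n^{o(1)}$ when $\kappa=n^{o(1)}$, and in particular for
all matrices of rank one.

\subsection{The idea and its sources}
It helps to begin with a construction that fails. View $X$ as the polynomial
$X(x,x')=\sum_{a,b=0}^{n-1}X_{ab}x^ax'^b$, and record the coefficients of
$(\partial_x^jX)(x,x)$ for $0\le j<2r$. These are fewer than $4nr$ numbers. They
cannot all vanish on a nonzero matrix of rank at most $2r$, because linearly
independent polynomials have a nonzero Wronskian. This is a version of the
operator of \cite{FS}, with derivatives in place of dilations. But take
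\[
X(x,x')=(x-x')^{2r-1}(1+x)^k(1-x')^k,\qquad k=n-2r .
\]
The rank is at most $2r$, and evaluating at $(1,-1)$ shows that
$\|X\|_F\ge4^k/n$. Yet the only nonzero polynomial recorded is
$(2r-1)!\,(1-x^2)^k$, whose coefficients are $O(2^k)$. The operator is
exponentially unstable, because one factor is tiny wherever the other is large.

We therefore replace polynomials by holomorphic forms on a Riemann surface with
a spectral gap. Such a form has about the same size on most of the surface, so
two of them cannot avoid each other. Products of forms still lie in a space of
about twice the dimension, and this keeps the constant $4$.

Several ingredients are borrowed. Passing from polynomials to curves is the idea
behind algebraic-geometry codes. Wronskians and function fields were used to
build subspace designs in \cite{GK,GXY}. Expansion is known to govern the
stability of phase retrieval, both on graphs \cite{ABFM} and for holomorphic
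transforms \cite{GR}. Applying a Poincar\'e inequality to a small power of a
function goes back to Moser \cite{Moser}. Finally, our algorithm finds an
annihilator in the manner of Prony's method, and then fits a matrix with
prescribed column space, like the oracle estimator of \cite{CP09}.

\section{Modular forms}\label{sec:forms}
\subsection{Background}
Let $p\ge5$ be prime, and let $\Gamma\subset\SL_2(\Z)$ consist of the matrices
congruent to the identity modulo $p$. The group $G=\SL_2(\Z)/\{\pm\Gamma\}$ has
order $d=p(p^2-1)/2$. We write $\tau$ for a point of the upper half-plane
$\mathbb H$, and $t=\operatorname{Im}\tau$. The hyperbolic surface
$Y=\Gamma\backslash\mathbb H$ is tiled by $d$ copies of
$\mathcal F=\{|\operatorname{Re}\tau|\le1/2,\ |\tau|\ge1\}$ and has area
$\pi d/3$. Unadorned $\E$ and $\Var$ refer to normalized area on $Y$.

For even $k$, put $(f|\gamma)(\tau)=\gamma'(\tau)^{k/2}f(\gamma\tau)$. The space
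$\mathcal M_k$ of modular forms of weight $k$ consists of the holomorphic $f$
such that $f|\gamma=f$ for $\gamma\in\Gamma$, and $f|\gamma$ is bounded as
$t\to\infty$ for all $\gamma\in\SL_2(\Z)$. We use four known facts.
\begin{itemize}
\item[(F1)] For even $k\ge2$, $\dim\mathcal M_k=(k-1)d/12+d/(2p)$. A nonzero
form in $\mathcal M_k$ has $kd/12$ zeros on the compactification of $Y$ \cite{DS}.
\item[(F2)] Let $E_2$ be the Eisenstein series of weight two and $\Delta$ the
discriminant, of weight $12$. The Serre derivative
$\vartheta f=f'/(2\pi i)-kE_2f/12$ maps $\mathcal M_k$ to $\mathcal M_{k+2}$. It
obeys the product rule, commutes with $f\mapsto f|\gamma$, and annihilates
$\Delta$ \cite{Zagier}.
\item[(F3)] If $\varphi$ and its gradient are square integrable on $Y$, then
$\E|\nabla\varphi|^2\ge\frac3{16}\Var\varphi$ (Selberg \cite{Selberg}).
\item[(F4)] For $k\ge2$, the products of $k$ Eisenstein series of weight one on
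$\Gamma$ span $\mathcal M_k$ (Khuri-Makdisi \cite{KM}).
\end{itemize}

We work in the spaces $H_k=\Delta\cdot\mathcal M_{k-12}$ for even $k\ge14$. They
satisfy $H_kH_l\subset H_{k+l}$, $\vartheta H_k\subset H_{k+2}$ and
\begin{equation}\label{eq:dim}
(k-13)d/12\le\dim H_k\le kd/12 .
\end{equation}
Fix an even $w>14$ with $4(w+2r)/(w-14)<4+\epsilon$. Let $p$ be the least prime
for which $(w-14)d/12\ge n$. By the prime number theorem,
\begin{equation}\label{eq:d}
(w-14)d/12=(1+o(1))\,n ,
\end{equation}
and in particular $d\asymp n$. All weights below are at most some $k_{\max}$
depending only on $r$ and $\epsilon$. From now on a \emph{form} is an element of
$H_k$ with $k\le k_{\max}$.

For $f\in H_k$, the size $|f|_\tau=t^{k/2}|f(\tau)|$ is a function on $Y$. Set
$\|f\|_a=(\E|f|_\tau^a)^{1/a}$ for $a>0$. We give $H_k$ the inner product
associated with $\|\cdot\|_2$, and we measure the typical size of a form by
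\[
N(f)=\|f\|_q,\qquad q=1/(50k_{\max}).
\]
Note that $N(f)\le\|f\|_2$ and $N(f+g)\lesssim N(f)+N(g)$.

Let $K$ be the rectangle $|\operatorname{Re}\tau|\le1/2$, $1/2\le t\le2$. For
$x=(\gamma,\tau)\in G\times K$ we write $f(x)=(f|\gamma)(\tau)$. Then
$(fg)(x)=f(x)g(x)$ and $|f(x)|\asymp|f|_{\gamma\tau}$.

\begin{lemma}\label{lem:local}
For every form $f$, every $a\in\{q,2\}$ and $0\le j\le 2r$,
\begin{equation}\label{eq:sup}
\E_{\gamma\in G}\,\sup_K|(f|\gamma)^{(j)}|^a\lesssim\|f\|_a^a ,
\end{equation}
and the same holds with $\vartheta^j$ in place of the $j$th derivative. Moreover,
\begin{equation}\label{eq:cusp}
\|f\|_2^2\lesssim\E_{\gamma\in G}\int_K\big|(f|\gamma)(\tau)\big|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy's estimates and the subharmonicity of $|(f|\gamma)(\tau)|^a$, the
supremum is bounded by a constant times the integral of this function over a
fixed compact neighborhood of $K$. Finitely many translates of $\mathcal F$
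cover that neighborhood, so averaging over $\gamma$ gives \eqref{eq:sup}. The
claim for $\vartheta^j$ follows because $E_2$ and its derivatives are bounded on $K$.

Each $f|\gamma$ has period $p$ and is divisible by $\Delta$, so it equals
$\sum_{l\ge p}c_l(\gamma)e^{2\pi il\tau/p}$. Since $G$ contains the translations
by $0,\dots,p-1$, Parseval's identity gives
\[
\Phi(t):=\E_\gamma\int_{-1/2}^{1/2}|(f|\gamma)(b+it)|^2\,db
=\E_\gamma\sum_{l\ge p}|c_l(\gamma)|^2e^{-4\pi lt/p}.
\]
Hence $e^{4\pi t}\Phi(t)$ is nonincreasing, and
$\int_2^\infty t^{k-2}\Phi\,dt\lesssim\Phi(2)\le\int_1^2\Phi\,dt$. This controls
the part of $\mathcal F$ above height $2$. The rest of $\mathcal F$ lies in $K$.
\end{proof}

Two consequences will be used often:
\begin{equation}\label{eq:crude}
\|\vartheta f\|_2\lesssim\|f\|_2,\qquad
\sup_{x\in G\times K}|\vartheta^jf(x)|\lesssim\sqrt n\,\|f\|_2 .
\end{equation}

\subsection{A form has nearly constant size}
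\begin{lemma}\label{lem:flat}
For every $\delta>0$ there is a $C_\delta$, independent of $n$, such that every
form obeys
\[
C_\delta^{-1}N(f)\le|f|_\tau\le C_\delta N(f)
\]
outside a subset of $Y$ of measure at most $\delta$.
\end{lemma}
\begin{proof}
Let $f\in H_k$ be nonzero, let $0<\theta\le q/2$, and put $\psi=|f|_\tau^\theta$.
Write $\cL$ for the hyperbolic Laplacian. Since $\cL\log t=-1$, we have
$\cL\log|f|_\tau=-k/2$ away from the zeros of $f$. Therefore
\[
\cL(\psi^2)=4|\nabla\psi|^2-\theta k\,\psi^2
\]
there. Integrate over $Y$ with small neighborhoods of the zeros and cusps
removed. A circle of radius $\rho$ around a zero contributes a boundary term
$O(\rho^{2\theta})$. The terms at the cusps also tend to zero, because $f$ decays
exponentially. We obtain
\[
\E|\nabla\psi|^2=\frac{\theta k}{4}\E\psi^2 .
\]
Scale $f$ so that $\E\psi^2=1$. Then $0\le\E\psi\le1$, and by (F3),
\[
\E(\psi-1)^2=2(1-\E\psi)\le2\Var\psi\le 8\theta k/3 .
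\]
By Chebyshev's inequality, outside a set of measure at most $11\theta k$,
\begin{equation}\label{eq:theta}
2^{-1/\theta}\|f\|_{2\theta}\le|f|_\tau\le2^{1/\theta}\|f\|_{2\theta}.
\end{equation}
As $11\theta k<1/2$, some point obeys \eqref{eq:theta} both for $\theta$ and for
$q/2$. So $\|f\|_{2\theta}$ and $N(f)$ agree up to a factor $4^{1/\theta}$. Now
take $\theta\le\delta/(11k_{\max})$.
\end{proof}

Divide $K$ into equal squares of side $h\asymp d^{-1-1/q}$, and let
$\Omega\subset G\times K$ consist of the pairs whose second entry is the center
of a square. The set $\Omega$ has polynomial size, and $\E_\Omega$ denotes the
average over it.

\begin{lemma}\label{lem:grid}
Given any bounded number of forms, at least half of the points $x\in\Omega$ obey
$|f(x)|\asymp N(f)$ for all of them. Consequently,
\begin{equation}\label{eq:algebra}
N(fg)\asymp N(f)N(g),\qquad N(\vartheta f)\lesssim N(f),\qquad
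N(f)\lesssim\E_\Omega|f|\lesssim\|f\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
The map $(\gamma,\tau)\mapsto\gamma\tau$ carries the uniform measure on
$G\times K$ to a measure of bounded density on $Y$. So the exceptional set of
Lemma~\ref{lem:flat} has measure $\lesssim\delta$ in $G\times K$. By
\eqref{eq:sup} with $a=q$ and $j=1$, the oscillation of $f$ on any square is
$\lesssim hd^{1/q}N(f)\asymp N(f)/d$. Thus $|f(x)|\asymp N(f)$ at the center of
each square not contained in the exceptional set. Taking $\delta$ to be a small
constant proves the first claim.

For the product, evaluate at a point which is good for $f$, $g$ and $fg$. The
first claim also gives $N(g)^a\lesssim\E_\Omega|g|^a$ for $a\in\{q,1\}$. The
remaining bounds then follow from \eqref{eq:sup}.
\end{proof}

\subsection{Wronskians}
For forms of equal weight, let
$W(f_1,\dots,f_s)=\det(\vartheta^jf_a)_{0\le j<s,\,1\le a\le s}$. This is again a
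form. The next lemma is a quantitative version of the Wronskian test for linear
independence, with constants that do not depend on $n$. For a subspace $V$,
write $\dist_N(f,V)=\min_{g\in V}N(f-g)$.

\begin{lemma}\label{lem:wronskian}
For $s\le2r$ and $f_1,\dots,f_s\in H_w$,
\[
N\big(W(f_1,\dots,f_s)\big)\asymp
\prod_{a=1}^s\dist_N\big(f_a,\operatorname{span}(f_1,\dots,f_{a-1})\big).
\]
\end{lemma}
\begin{proof}
Both sides vanish for dependent forms, so assume independence. The case $s=1$ is trivial.

\emph{Two forms.} We treat $f,g\in H_k$ for any bounded weight $k$. Subtracting a
multiple of $f$ from $g$ and rescaling, we may assume that
\[
N(f)=N(g)=\dist_N(g,\C f)=1 .
\]
Let $W=W(f,g)=(fg'-f'g)/(2\pi i)$. By \eqref{eq:algebra}, $N(W)\lesssim1$. We must
prove that $N(W)\gtrsim1$.

Let $P:Y\to S^2\subset\R^3$ be the meromorphic function $g/f$, viewed as a map to
the unit sphere. By (F1) its degree is at most $kd/12$. The Dirichlet energy of
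such a map is $8\pi$ times its degree, and $Y$ has area $\pi d/3$. Together with
the formula for the spherical derivative, this gives
\begin{equation}\label{eq:energy}
\E|\nabla P|^2\le2k,\qquad
|\nabla P|\asymp\frac{|W|_\tau}{|f|_\tau^2+|g|_\tau^2}.
\end{equation}

The map $P$ is far from constant. Indeed, let $|\alpha|^2+|\beta|^2=1$. Our
normalization gives $N(\alpha g-\beta f)\ge|\alpha|$ and
$|\beta|\lesssim N(\alpha g-\beta f)+|\alpha|$. Hence
$N(\alpha g-\beta f)\gtrsim1$. The distance in $\R^3$ from $P(\tau)$ to the point
$\beta/\alpha$ of the sphere is
\[
\frac{2\,|\alpha g-\beta f|_\tau}{(|f|_\tau^2+|g|_\tau^2)^{1/2}} .
\]
By Lemma~\ref{lem:flat} with $\delta=1/6$, this is $\gtrsim1$ on half of $Y$.
Since $\beta/\alpha$ is arbitrary, the sum $\Var P$ of the variances of the three
coordinates is $\gtrsim1$.

Next, we claim that every smooth $\varphi$ with $|\varphi|\le1$ obeys
\begin{equation}\label{eq:L1}
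\Var\varphi\lesssim\E|\nabla\varphi| .
\end{equation}
Let $T=e^{\cL}$ be the heat operator at time one. By (F3),
\[
(1-e^{-3/16})\Var\varphi\le\E[\varphi(\varphi-T\varphi)]\le\E|\varphi-T\varphi| .
\]
The heat kernel of $\mathbb H$ is radial. So $T$ averages over the endpoint of a
geodesic with a uniformly random direction and an independent length, whose mean
is a finite absolute constant. The geodesic flow preserves the uniform measure on
the unit tangent bundle of $Y$. Integrating $|\nabla\varphi|$ along the geodesic
therefore gives $\E|\varphi-T\varphi|\lesssim\E|\nabla\varphi|$, as claimed.

Applying \eqref{eq:L1} to the coordinates of $P$ shows that
$\E|\nabla P|\gtrsim1$. On the other hand, \eqref{eq:energy} and
Lemma~\ref{lem:flat} give $|\nabla P|\lesssim C_\delta^3N(W)$ outside a set of
measure $2\delta$. Using Cauchy--Schwarz on that set, we get
\[
1\lesssim C_\delta^3N(W)+\sqrt{k\delta},
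\]
where the implied constant does not depend on $\delta$. A small constant $\delta$
now gives $N(W)\gtrsim1$.

\emph{More than two forms.} Write $\mathbf f=(f_1,\dots,f_{s-2})$, and let $V$ be
the span of these forms. We use the classical identity
\[
W\big(W(\mathbf f,f_{s-1}),\,W(\mathbf f,f_s)\big)
=W(\mathbf f)\,W(\mathbf f,f_{s-1},f_s),
\]
which holds for any derivation of a commutative ring. Put $D=N(W(\mathbf f))>0$.
By induction, $N(W(\mathbf f,g))\asymp D\dist_N(g,V)$ for all $g\in H_w$. Since
$W(\mathbf f,g)$ is linear in $g$, the case of two forms shows that $N$ of the
left side is
\[
\asymp D^2\dist_N(f_{s-1},V)\,\dist_N(f_s,V+\C f_{s-1}).
\]
By \eqref{eq:algebra}, $N$ of the right side is
$\asymp D\,N(W(f_1,\dots,f_s))$. Dividing by $D$ completes the induction.
\end{proof}

\section{The measurements}\label{sec:operator}
A form may carry most of its energy on a tiny set, and then $N(f)$ is much
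smaller than $\|f\|_2$. We exclude such forms by giving up a few dimensions. The
tool is a theorem of Guruswami, Lee and Razborov \cite{GLR}: one can construct in
deterministic polynomial time a subspace of $\R^L$ of codimension $o(L)$ on which
\begin{equation}\label{eq:GLR}
\sqrt L\,\|b\|_{\ell_2}\le(\log L)^{O(\log\log\log L)}\|b\|_{\ell_1}.
\end{equation}

Call a form \emph{real} if it is fixed by the involution
$f(\tau)\mapsto\overline{f(-\bar\tau)}$. This involution preserves $H_k$ and each
$\|\cdot\|_a$, and it commutes with products and with $\vartheta$. In particular,
each $H_k$ has an orthonormal basis of real forms.

\begin{lemma}\label{lem:code}
There are real orthonormal forms $e_1,\dots,e_n\in H_w$ such that
$\|f\|_2\le\Lambda_0N(f)$ on their complex span $\cC$, where $\Lambda_0$ obeys
\eqref{eq:Lambda}.
\end{lemma}
\begin{proof}
Divide $K$ into squares of side $h_0$, and let $Z$ be the set of centers. By
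Lemma~\ref{lem:local},
\[
\|f\|_2^2\lesssim\E_{G\times Z}|f|^2+h_0^2\|f\|_2^2 .
\]
Fix a constant $h_0$ so small that the last term can be absorbed on the left. For
a real form $f\in H_w$, let $b(f)\in\R^L$ list the real and imaginary parts of its
values on $G\times Z$. Here $L\asymp n$. The real forms for which $b(f)$ lies in
the subspace of \eqref{eq:GLR} make up a space of dimension at least
$(w-13)d/12-o(d)\ge n$. Choose the $e_a$ in this space.

Let $|b|_a$ denote the $\ell_a$ norm for the uniform probability measure on the
coordinates. H\"older's inequality gives
$|b|_1\le|b|_q^\lambda|b|_2^{1-\lambda}$ with $\lambda=q/(2-q)$. With
\eqref{eq:GLR}, this yields $|b(f)|_2\le\Lambda|b(f)|_q$. We have
$\|f\|_2\lesssim|b(f)|_2$ by the choice of $h_0$, and $|b(f)|_q\lesssim N(f)$ by
\eqref{eq:sup}. This proves the claim for real $f$. If $f=f_1+if_2$ with $f_1,f_2$
real, then $N(f_1)+N(f_2)\lesssim N(f)$, because the involution preserves $N$.
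The general case follows.
\end{proof}

We identify $\C^n$ with $\cC$ through this basis. By Lemmas~\ref{lem:wronskian}
and \ref{lem:code}, any orthonormal $u_1,\dots,u_s\in\cC$ with $s\le2r$ obey
\begin{equation}\label{eq:Wlower}
N\big(W(u_1,\dots,u_s)\big)\gtrsim\Lambda_0^{-s}.
\end{equation}
To a matrix $X=\sum_a\sigma_au_av_a^T$ we attach the forms
\begin{equation}\label{eq:F}
F_{jl}(X)=\sum_{a,b=1}^nX_{ab}\,(\vartheta^je_a)(\vartheta^le_b)
=\sum_a\sigma_a(\vartheta^ju_a)(\vartheta^lv_a)\ \in H_{2w+2j+2l}.
\end{equation}
The measurements are
\begin{equation}\label{eq:A}
\cA(X)=c\,\big(F_{00}(X),F_{10}(X),\dots,F_{2r-1,0}(X)\big).
\end{equation}
Each form is recorded by its coordinates in a real orthonormal basis, so the
$A_i$ are real. The scalar $c>0$ is fixed by \eqref{eq:normalization}.

\begin{lemma}\label{lem:twosided}
If $X$ has rank at most $2r$, then
\[
\Lambda_0^{-2r-1}\|X\|_F\lesssim\sum_{j<2r}\E_\Omega|F_{j0}(X)|\lesssim\|X\|_F .
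\]
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:F}, Cauchy--Schwarz and \eqref{eq:sup}.
For the lower bound, let $s\ge1$ be the rank. The equations \eqref{eq:F} with
$l=0$ and $j<s$ are a linear system for the forms $\sigma_av_a$. By Cramer's rule,
\[
\sigma_1v_1\,W(u_1,\dots,u_s)=\sum_{j<s}C_j\,F_{j0}(X),
\]
where the $C_j$ are cofactors of the Wronskian matrix. Since
$N(\vartheta^ju_a)\lesssim1$, \eqref{eq:algebra} shows that $N$ of the right side
is $\lesssim\sum_j\E_\Omega|F_{j0}(X)|$. By \eqref{eq:algebra} and
\eqref{eq:Wlower}, $N$ of the left side is $\gtrsim\sigma_1\Lambda_0^{-s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:lower}]
By \eqref{eq:dim} and \eqref{eq:d},
\[
m=\sum_{j<2r}\dim H_{2w+2j}\le2r\,\frac{(2w+4r)d}{12}
=(1+o(1))\,\frac{4(w+2r)}{w-14}\,nr\le(4+\epsilon)nr .
\]
By \eqref{eq:crude} and duality, $\sum_a|\vartheta^je_a(x)|^2\lesssim n$ on
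$G\times K$. Then \eqref{eq:cusp} gives
$\sum_{a,b}\|(\vartheta^je_a)e_b\|_2^2\lesssim n^2$, and so $c\gtrsim1$. Hence
$\E_\Omega|F_{j0}(X)|\lesssim\|\cA(X)\|_{\ell_2}$, and the inequality follows
from Lemma~\ref{lem:twosided}.

It remains to compute $\cA$. The $O(p^2)$ standard Eisenstein series of weight one
have explicit Fourier expansions over $\mathbb Q(e^{2\pi i/p})$, and they are
permuted by $\SL_2(\Z)$. By (F4), polynomially many products of them, multiplied
by $\Delta$, span $H_k$. By (F1), a basis can be selected by exact linear algebra
on the first $kd/12+1$ Fourier coefficients. The expansions give the values of
these forms on $G\times K$ and their inner products. The remaining steps are the
construction of \cite{GLR} and linear algebra in polynomial dimension.
\end{proof}

The factor $\Lambda$ in Theorem~\ref{teo:lower} enters only through
\eqref{eq:GLR}. If one uses instead a random subspace of small proportional
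codimension \cite{Kashin}, the same proof gives a factor independent of $n$.

\section{The algorithm}\label{sec:algorithm}
The product rule gives $F_{j,l+1}=\vartheta F_{jl}-F_{j+1,l}$. So the data
determine all $F_{jl}(M)$ with $j+l<2r$. When $M$ has rank $s$, the columns of
the matrix $(F_{jl}(M)(x))_{j\le s,\,l<s}$ span, at a typical point $x$, a
hyperplane of $\C^{s+1}$. This hyperplane contains the vector
\[
Jf(x)=\big(f(x),\vartheta f(x),\dots,\vartheta^sf(x)\big)^T
\]
for every $f$ in the column space of $M$. The algorithm finds the column space
from these linear constraints.

\begin{enumerate}
\item Let $\tilde F_{j0}$, $j<2r$, be the forms with coordinates $y/c$. Define
$\tilde F_{j,l+1}=\vartheta\tilde F_{jl}-\tilde F_{j+1,l}$ as long as $j+l+1<2r$.
\item For each $s=1,\dots,r$ and $x\in\Omega$, form the $(s+1)\times s$ matrix
\[
\tilde S(x)=\big(\tilde F_{jl}(x)\big)_{0\le j\le s,\ 0\le l<s},
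\]
and choose a unit vector $\xi(x)$ orthogonal to its columns. Consider the
Hermitian form
\[
Q(f)=\E_\Omega\ \omega(x)^2\,|\xi(x)^*Jf(x)|^2,\qquad f\in\cC .
\]
Do this for two choices of the weight $\omega(x)$: the product of the $s$ singular
values of $\tilde S(x)$, and the smallest of them. In each case, record the span
of eigenvectors for the $s$ smallest eigenvalues of $Q$. Record also the
subspace $\{0\}$.
\item For each of the $2r+1$ recorded subspaces $\hat U$, minimize the convex function
\[
R(X)=\sum_{j<2r}\E_\Omega\big|F_{j0}(X)-\tilde F_{j0}\big|
\]
over the matrices whose columns lie in $\hat U$. Return the minimizer $\hat M$
with the least value of $R$.
\end{enumerate}

All steps take polynomial time. The first weight will handle arbitrary noise and
the second Gaussian noise. We begin with three observations.

First, the errors $Z_{jl}=\tilde F_{jl}-F_{jl}(M)$ are linear in $z$ and do not
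depend on $M$. By \eqref{eq:crude}, \eqref{eq:algebra} and $c\gtrsim1$,
\begin{equation}\label{eq:noise}
\max_{x\in\Omega}|Z_{jl}(x)|\lesssim\sqrt n\,\|z\|_{\ell_2},\qquad
R(M)\lesssim\|z\|_{\ell_2}.
\end{equation}

Second, one good subspace is enough. Let $P_{\hat U}$ be the orthogonal projection
onto any recorded subspace. Then $R(\hat M)\le R(P_{\hat U}M)$. Applying
Lemma~\ref{lem:twosided} to $\hat M-M$ and to $P_{\hat U}M-M$ gives
\begin{equation}\label{eq:onegood}
\|\hat M-M\|_F\lesssim\Lambda_0^{2r+1}\big(R(M)+\|M-P_{\hat U}M\|_F\big).
\end{equation}

Third, suppose that $Q(f)^{1/2}\ge\alpha$ for all unit $f$ orthogonal to
$u_1,\dots,u_s$. By the Courant--Fischer theorem, at most $s$ eigenvalues of $Q$
are below $\alpha^2$. The corresponding recorded subspace therefore obeys
\begin{equation}\label{eq:eigen}
\|u-P_{\hat U}u\|_2\le Q(u)^{1/2}/\alpha\qquad\text{for all }u\in\cC .
\end{equation}

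\subsection{Stability with arbitrary noise}
\begin{proof}[Proof of Theorem~\ref{teo:arbitrary}]
Put $B=n^{r+3}$ and $\sigma_{r+1}=0$. Let $s$ be the largest index in
$\{1,\dots,r\}$ with $\sigma_s>B(\sigma_{s+1}+\|z\|_{\ell_2})$, or $s=0$ if there
is none. By maximality,
\begin{equation}\label{eq:rho}
\rho:=\sigma_{s+1}+\|z\|_{\ell_2}\le(B+1)^{r-s}\|z\|_{\ell_2}.
\end{equation}
We will find a recorded subspace with
$\|M-P_{\hat U}M\|_F\lesssim B^r\|z\|_{\ell_2}$. By \eqref{eq:noise} and
\eqref{eq:onegood}, this proves the theorem. If $s=0$, the subspace $\{0\}$ works.

Let $s\ge1$, and use the first weight. Then
\[
Q(f)=\E_\Omega\big|\det[\tilde S(x),\,Jf(x)]\big|^2 .
\]
The $l$th column of $\tilde S(x)$ is
\[
\sum_{a\le s}\sigma_a\,\vartheta^lv_a(x)\,Ju_a(x)+E_l(x).
\]
By \eqref{eq:crude} and \eqref{eq:noise}, the $a$th summand has norm
$\lesssim n\sigma_a$, and the remainder $E_l(x)$ has norm $\lesssim n\rho$.

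Expand the determinant in these columns, for a unit $f$, and put
$\Pi=\sigma_1\cdots\sigma_s$. Terms which use the same $Ju_a$ twice vanish. The
terms without remainders add up to
\[
\Pi\cdot W(v_1,\dots,v_s)\,W(u_1,\dots,u_s,f),
\]
evaluated at $x$. Every other term uses the vectors $Ju_a$ for $a$ in a proper
subset $I\subset\{1,\dots,s\}$. Since $\rho\le\sigma_s$, its modulus is
\begin{equation}\label{eq:terms}
\lesssim n^{r+1}\rho^{\,s-|I|}\prod_{a\in I}\sigma_a
\le n^{r+1}\,\Pi\,\rho/\sigma_b\qquad
\text{for each }b\in\{1,\dots,s\}\setminus I .
\end{equation}

Suppose that $f$ is orthogonal to $u_1,\dots,u_s$. By \eqref{eq:algebra} and
\eqref{eq:Wlower}, the main term has mean modulus $\gtrsim\Pi\Lambda_0^{-2r-1}$.
The terms \eqref{eq:terms} are $\lesssim\Pi/n^2$, because $\rho<\sigma_s/B$. Hence
$Q(f)^{1/2}\ge\Pi/n$.

Suppose instead that $f=u_b$ with $b\le s$. The main term vanishes, and so does
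every term with $b\in I$. Hence $Q(u_b)^{1/2}\lesssim n^{r+1}\Pi\rho/\sigma_b$.
Now \eqref{eq:eigen} gives
\[
\sigma_b\|u_b-P_{\hat U}u_b\|_2\lesssim n^{r+2}\rho\qquad(b\le s).
\]
The remaining singular values are at most $\rho$. Therefore
$\|M-P_{\hat U}M\|_F\lesssim B\rho$, which is $\lesssim B^r\|z\|_{\ell_2}$ by
\eqref{eq:rho}.
\end{proof}

\subsection{Stability with Gaussian noise}
\begin{proof}[Proof of Theorem~\ref{teo:gaussian}]
By \eqref{eq:noise}, each $Z_{jl}(x)$ is a linear functional of $z$ of norm
$\lesssim\sqrt n$, and there are polynomially many of them. Take
$\eta=C\sigma\sqrt{n\log n}$ with $C$ large. By a union bound, with probability at
least $1-1/n$,
\[
\sum_{j+l<2r}|Z_{jl}(x)|\le\eta\qquad\text{for all }x\in\Omega .
\]
This event does not involve $M$, and on it $R(M)\le\eta$. We assume that it holds.

Let $s$ be the rank of $M$, and use the second weight. Then
$\|\tilde S(x)-S(x)\|\le\eta$, where
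\[
S=J_u\Sigma J_v^T,\qquad J_u=[Ju_1,\dots,Ju_s],\qquad
J_v=(\vartheta^lv_a)_{0\le l<s,\ 1\le a\le s},
\]
and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$. We omit the argument $x$.

\emph{$Q$ is small on the column space.} At any $x$, take a unit vector $\xi_0$
orthogonal to the columns of $J_u$. Let $\phi$ be the angle between the complex
lines through $\xi$ and $\xi_0$. The matrix $\tilde S^*$ annihilates $\xi$, and
its least singular value on $\xi^\perp$ is $\omega$. Since $S^*\xi_0=0$,
\[
\omega\sin\phi\le\|\tilde S^*\xi_0\|\le\eta .
\]
Also $|\xi^*Ju_a|\le\sin\phi\,\|Ju_a\|$. Thus, by \eqref{eq:sup},
\begin{equation}\label{eq:Qsmall}
Q(u_a)\le\eta^2\,\E_\Omega\|Ju_a\|^2\lesssim\eta^2 .
\end{equation}

\emph{$Q$ is large on the complement.} Let $f$ be a unit vector orthogonal to
$u_1,\dots,u_s$. By Lemma~\ref{lem:grid} and \eqref{eq:Wlower}, at half of the
points of $\Omega$ the square matrices $[J_u,Jf]$ and $J_v$ have entries
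$\lesssim1$ and determinants of modulus $\gtrsim\Lambda_0^{-r-1}$. At these points
their singular values are all at least some $\beta\le1$, independent of $f$, with
$\beta\asymp\Lambda_0^{-r-1}$.

If $\sigma_s<2\eta/\beta^2$, then $\|M\|_F\lesssim\kappa\eta/\beta^2$, and we use
the subspace $\{0\}$. Otherwise, at the points just described,
\[
\omega\ge\beta^2\sigma_s-\eta\ge\frac{\beta^2\sigma_s}{2},\qquad
\|\xi^*J_u\|\le\frac{\|\xi^*S\|}{\beta\sigma_s}\le\frac{\eta}{\beta\sigma_s}
\le\frac\beta2 .
\]
As $\|\xi^*[J_u,Jf]\|\ge\beta$, we get $|\xi^*Jf|\ge\beta/2$. Hence
$Q(f)^{1/2}\gtrsim\beta^3\sigma_s$. By \eqref{eq:eigen} and \eqref{eq:Qsmall},
\[
\|u_a-P_{\hat U}u_a\|_2\lesssim\eta/(\beta^3\sigma_s).
\]

In both cases some recorded subspace obeys
$\|M-P_{\hat U}M\|_F\lesssim\kappa\eta/\beta^3$. The theorem now follows from
\eqref{eq:onegood}.
\end{proof}

\section{Conclusion}
For each fixed rank, we have built a deterministic measurement operator with the
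following features.
\begin{enumerate}
\item The number of measurements is within a factor arbitrarily close to one of
the injectivity threshold \eqref{eq:threshold}.
\item The data determine every matrix of that rank, with errors amplified by at
most $n^{o(1)}$.
\item A polynomial-time algorithm recovers every such matrix under arbitrary
noise, losing $O(\log n)$ bits of precision.
\item Under Gaussian noise, the same algorithm attains the minimax rate up to
$n^{o(1)}$ on well-conditioned matrices.
\end{enumerate}

Several questions remain. Can the rank be allowed to grow like a power of $n$?
Our Wronskians have order up to $2r$, and we have no useful control of them in
that range. Can an efficient algorithm match the bound of
Theorem~\ref{teo:lower} for arbitrary noise and arbitrary condition number? And
can $\Lambda$ be made constant without randomness? For Theorem~\ref{teo:lower},
this would follow from explicit almost Euclidean sections of $\ell_1$ with
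constant distortion and small proportional codimension.

\end{document}
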